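\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE State Observers for One-Sided Lipschitz Systems: An Exact Lyapunov Condition, and Optimal Rates under a Gap Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observer designs for one-sided Lipschitz systems usually give sufficient conditions only. Most also assume quadratic inner-boundedness, which forces the nonlinearity to be Lipschitz. Here a class of nonlinearities is specified by a convex planar region containing their normalized increments, so that every continuous one-sided Lipschitz function is covered. First, a convex condition is shown to be necessary and sufficient for the class to admit exponential observers, of any finite order, with a common $C^2$ Lyapunov function having quadratic bounds. A constant-gain observer then suffices. For quadratically inner-bounded classes, this condition is strictly weaker than the condition of Abbaszadeh and Marquez and the later two-multiplier linear matrix inequality (LMI), and it can be solved to prescribed accuracy in polynomial time. Second, suppose that only one state is unmeasured, or that the boundary of the region is flat enough compared with an eigenvalue gap of the linear part. Then an explicit formula gives the best worst-case convergence rate over all estimators, and an LMI design achieves every smaller rate. The constant in the gap condition is sharp.
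\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tate} estimation for a linear system perturbed by a Lipschitz nonlinearity has been studied since the work of Thau \cite{Thau}; see, for instance, \cite{RC,ZB}. A Lipschitz bound does not distinguish a nonlinearity that damps the estimation error from one that amplifies it. The one-sided Lipschitz condition does, and Hu \cite{Hu} brought it into observer theory. The difficulty is that it bounds the inner product of the error $e$ with the increment $w$ of the nonlinearity, whereas a Lyapunov function $e^TPe$ calls for a bound on $e^TPw$.

Abbaszadeh and Marquez \cite[Theorem 1]{AM} obtained such a bound by adding a second assumption, quadratic inner-boundedness. Their design consists of a Lyapunov inequality and constraints on the extreme eigenvalues of $P$. Zhang, Su, Wang and Han \cite{Zhang12} attached a free scalar multiplier to each of the two assumptions. The resulting LMI contains the earlier condition and remains the standard tool \cite{Nugroho,TD}. Nugroho et al.\ \cite{Nugroho} later showed that every quadratically inner-bounded function is Lipschitz. Sufficient conditions that avoid the second assumption appear in \cite{Zhang16,Yang}. The framework of \cite{AC} produces an observer LMI once a family of valid multiplier matrices has been supplied. These results leave open how much is lost by the choice of multipliers, of the Lyapunov function and of the observer structure.

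In this paper we remove quadratic inner-boundedness and address these losses. The nonlinearity is described by a convex region $\Omega$ containing its scaled relative graph, a notion due to Ryu, Hannah and Yin \cite{RHY} and used for feedback analysis in \cite{CFS}. The class of \cite{AM} corresponds to a disc cut by a half-plane. Unbounded regions describe functions that are not Lipschitz. There are two main results.

i) \emph{An exact Lyapunov condition.} Theorem 1 characterizes, for every $\Omega$, the existence of observers with a $C^2$ Lyapunov function that has quadratic bounds and is common to the class. Under the assumptions of \cite{AM}, its condition holds whenever those of \cite{AM,Zhang12} do, and also in cases where they fail. Under the same assumptions it can be solved to prescribed accuracy in polynomial time.

ii) \emph{Optimality among all estimators.} Theorem 2 determines the best rate that can be guaranteed on the class, with no restriction on the estimator or on the method of proof. It requires either a single unmeasured state or a flatness condition on $\Omega$. For the class of \cite{AM}, flatness holds if the largest eigenvalue of the symmetric part of $A$ on $\ker C$ is simple, the half-plane contains the centre of the disc, and the radius exceeds an explicit threshold. This is the stiff regime that motivated \cite{AM}.

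All necessity statements concern the class. An individual member may admit a faster observer.

Section II defines the classes. Section III describes the observer and evaluates the term $e^TPw$. Section IV contains the two theorems and the design procedure. Section V gives two examples, one of which is a global solution of the benchmark problem of \cite{AM}.

\section{Mathematical Preliminaries and Problem Statement}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and put
\[
\|e\wedge w\|=\left(\|e\|^2\|w\|^2-\ip{e}{w}^2\right)^{1/2}.
\]
For a unit vector $e$, this is the length of the component of $w$ orthogonal to $e$. The notation $P>0$ means that $P$ is symmetric positive definite, and $\kappa(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$.

Consider the system
\begin{equation}
\dot x=Ax+\Phi(x,u),\qquad y=Cx, \label{sys}
\end{equation}
where $x\in\R^n$, $n\ge2$, the function $\Phi$ is continuous and the input $u$ is piecewise continuous. We assume that $\N=\ker C$ is nonzero and denote its unit sphere by $\Sp$.

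For $e=x_1-x_2$ and $w=\Phi(x_1,u)-\Phi(x_2,u)$, the one-sided Lipschitz condition and quadratic inner-boundedness are, respectively,
\begin{align}
q_1(e,w)&\triangleq\rho\|e\|^2-\ip{e}{w}\ge0,\label{osl}\\
q_2(e,w)&\triangleq\beta\|e\|^2+\gamma\ip{e}{w}-\|w\|^2\ge0.\label{qib}
\end{align}

\textbf{Definition 1.} A \emph{region} is a nonempty closed convex set $\Omega$ of points $(a,b)\in\R^2$ that is symmetric under $b\mapsto-b$ and on which $a$ is bounded above. A pair $(e,w)$ with $e\ne0$ is \emph{admissible} if
\[
\|e\|^{-2}\left(\ip{e}{w},\ \|e\wedge w\|\right)\in\Omega .
\]
The class $\F(\Omega)$ consists of the continuous $\Phi$ for which $(x_1-x_2,\ \Phi(x_1,u)-\Phi(x_2,u))$ is admissible for all $x_1\ne x_2$ and all $u$.

\medskip
Every member of $\F(\Omega)$ is one-sided Lipschitz. Hence solutions of \eqref{sys} are unique in forward time and exist for all $t\ge0$.

\textbf{Example 1.} Condition \eqref{osl} alone defines the class with $\Omega=\{a\le\rho\}$. Conditions \eqref{osl} and \eqref{qib} together define the class with
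\begin{equation}
\Omega=\{a\le\rho,\ (a-\gamma/2)^2+b^2\le R^2\},\qquad R^2=\beta+\gamma^2/4. \label{disc}
\end{equation}
A third useful region is the wedge
\begin{equation}
\Omega=\{a+\ell|b|\le\rho\},\qquad \ell\ge0. \label{wedge}
\end{equation}
Up to a sign and a shift, wedges with $\ell>0$ describe the $\delta$-monotone maps of \cite{Kovalev}.

\medskip
We use two functions attached to a region:
\[
h(s)=\sup_{(a,b)\in\Omega}(a+sb)\quad(s\ge0),\qquad
\psi(b)=\sup\{a:(a,b)\in\Omega\},
\]
where $\sup\emptyset=-\infty$. The value $h(0)=\psi(0)$ is finite and is a one-sided Lipschitz constant for the class. The function $h$ is nondecreasing, convex and lower semicontinuous. It is therefore continuous on $[0,s]$ whenever $h(s)<\infty$. The function $\psi$ is even, concave and upper semicontinuous, and $(\psi(b),b)\in\Omega$ whenever $\psi(b)$ is finite. Since $h(s)=\sup_b[\psi(b)+sb]$, the Fenchel--Moreau theorem and symmetry give
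\begin{equation}
\psi(b)=\inf_{s\ge0}\,[h(s)-sb],\qquad b\ge0. \label{dual}
\end{equation}

Given $A$, $C$ and $\Omega$, the problem is to decide at which exponential rates the state can be estimated for every $\Phi\in\F(\Omega)$, and to construct the observer.

\section{Observer Structure}

All our designs use the observer
\begin{equation}
\dot{\hat x}=A\hat x+\Phi(\hat x,u)+L(y-C\hat x). \label{obs}
\end{equation}
Put $e=x-\hat x$, $w=\Phi(x,u)-\Phi(\hat x,u)$ and $V=e^TPe$. Then
\begin{equation}
\tfrac12\dot V=e^TP(A-LC)e+e^TPw. \label{vdot}
\end{equation}

\subsection{The weighted bilinear form}

The worst value of the last term in \eqref{vdot} is governed by the tangent of the angle between $e$ and $Pe$,
\[
s_P(e)=\frac{\|e\wedge Pe\|}{e^TPe}.
\]

\textbf{Lemma 1.} Let $e\ne0$ and $P>0$. Then
\begin{equation}
\sup\{e^TPw:(e,w)\text{ admissible}\}=h(s_P(e))\,e^TPe. \label{support}
\end{equation}
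Moreover, for each admissible pair $(e,w)$ there is a matrix $M$ such that $Me=w$ and $x\mapsto Mx$ belongs to $\F(\Omega)$.

\textbf{Proof:} Take $\|e\|=1$ and write $w=ae+g$, with $g\perp e$ and $\|g\|=b$. The pair is admissible exactly when $(a,b)\in\Omega$. We have
\[
e^TPw=a\,e^TPe+\ip{Pe}{g}\le\big(a+s_P(e)\,b\big)\,e^TPe,
\]
with equality for a suitable direction of $g$. This proves \eqref{support}.

Next let $M=aI+ge^T-eg^T$, so that $Me=w$. The matrix $ge^T-eg^T$ is skew-symmetric and has norm $b$. Thus each pair $(x,Mx)$ gives a point $(a,b')$ with $0\le b'\le b$. This point lies in $\Omega$ by symmetry and convexity. $\blacksquare$

\subsection{Angles and condition numbers}

If $\Omega$ is unbounded, \eqref{support} may be infinite in some directions outside $\N$. No finite gain could compensate for this. The next lemma shows that such directions can be removed without changing $P$ on $\N$. For $s=\tan\varphi\ge0$, define
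\[
\kappa_s=\left(s+\sqrt{1+s^2}\right)^2=\frac{1+\sin\varphi}{1-\sin\varphi},\qquad
\Ps_s=\{P=P^T: I\le P\le\kappa_sI\}.
\]
Part (i) is the Kantorovich inequality. Part (ii) combines an argument from Duffin's theory of overdamped systems \cite{Duffin} with Krein's norm-preserving symmetric extension (see \cite{DKW}).

\textbf{Lemma 2.} (i) If $P>0$ and $\kappa(P)\le\kappa_s$, then $s_P(e)\le s$ for all $e\neq0$.

(ii) Let $\mathcal K\subseteq\R^n$ be a nonzero subspace and let $B:\mathcal K\to\R^n$ be linear. Suppose that the form $\ip{e'}{Be}$ is symmetric and positive definite on $\mathcal K$, and that $\|e\wedge Be\|\le s\ip{e}{Be}$ for all $e\in\mathcal K$. Then some $P>0$ with $\kappa(P)\le\kappa_s$ agrees with $B$ on $\mathcal K$.

\textbf{Proof:} (i) Let $c$ be the mean of the two extreme eigenvalues of $P$. Then $\|Pe-ce\|\le c\sin\varphi\,\|e\|$, so the angle between $Pe$ and $e$ is at most $\varphi$.

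(ii) For nonzero $e\in\mathcal K$, consider
\[
f_e(c)=\|Be-ce\|^2-c^2\sin^2\!\varphi\,\|e\|^2=c^2\cos^2\!\varphi\,\|e\|^2-2c\ip{e}{Be}+\|Be\|^2.
\]
By hypothesis its discriminant is nonnegative. Hence $I_e=\{c:f_e(c)\le0\}$ is a nonempty compact interval in $(0,\infty)$.

Any two of these intervals meet. Otherwise some $c$ lies strictly between $I_{e_1}$ and $I_{e_2}$. Then $f_{e_1}(c)$ and $f_{e_2}(c)$ are positive, while $f'_{e_1}(c)$ and $f'_{e_2}(c)$ have opposite signs. The map $e\mapsto f_e(c)$ is a quadratic form. After replacing $e_2$ by $-e_2$ if necessary, its cross term at $(e_1,e_2)$ is nonnegative, so it is positive on the segment $[e_1,e_2]$. At some point $e$ of this segment, necessarily nonzero, we have $f_e'(c)=0$. Then $\min f_e=f_e(c)>0$, which contradicts $I_e\ne\emptyset$.

Compact intervals that meet pairwise have a common point $c$. For this $c$, the map $B-cI$ on $\mathcal K$ has norm at most $\tau=c\sin\varphi$. Let $T_1$ and $T_2$ be its components in $\mathcal K$ and $\mathcal K^\perp$. Then $T_1$ is symmetric and $T_2^TT_2\le D^2$, where $D=(\tau^2I-T_1^2)^{1/2}$. Hence $T_2=\Gamma D$ for some $\Gamma$ with $\|\Gamma\|\le1$. Define
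\[
P=cI+\begin{bmatrix}I&0\\0&\Gamma\end{bmatrix}
\begin{bmatrix}T_1&D\\D&-T_1\end{bmatrix}
\begin{bmatrix}I&0\\0&\Gamma^T\end{bmatrix}.
\]
This matrix is symmetric and agrees with $B$ on $\mathcal K$. The square of the middle factor is $\tau^2I$. Thus the eigenvalues of $P$ lie in $[c(1-\sin\varphi),\,c(1+\sin\varphi)]$. $\blacksquare$

\section{Main Results}

To state necessity, we allow nonlinear observers with additional states and Lyapunov functions that are not quadratic.

\textbf{Definition 2.} The class $\F(\Omega)$ has a \emph{smooth certificate of rate $\lambda'$} if there are an integer $q\ge0$, constants $c_1,c_2>0$ and a $C^2$ function $W(x,\zeta)$, where $\zeta=(\hat x,\eta)\in\R^n\times\R^q$, with the following properties. First,
\[
c_1(\|x-\hat x\|^2+\|\eta\|^2)\le W(x,\zeta)\le c_2(\|x-\hat x\|^2+\|\eta\|^2).
\]
Second, each $\Phi\in\F(\Omega)$ has an observer $\dot\zeta=G_\Phi(\zeta,y,u)$, with $G_\Phi$ continuous, such that for all $(x,\zeta,u)$
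\begin{equation}
\partial_xW\,\big(Ax+\Phi(x,u)\big)+\partial_\zeta W\,G_\Phi(\zeta,Cx,u)\le-2\lambda'W. \label{cert}
\end{equation}

\textbf{Theorem 1.} Let $\Omega$ be any region and let $\lambda\in\R$. The following statements are equivalent.
\begin{itemize}
\item[(a)] There exists $P>0$ such that
\begin{equation}
e^TP(A+\lambda I)e+h(s_P(e))\,e^TPe<0\qquad\text{for all } e\in\Sp. \label{main}
\end{equation}
\item[(b)] There exist $P>0$, $L$ and $\lambda'>\lambda$ such that the observer \eqref{obs} satisfies $\dot V\le-2\lambda'V$ for every $\Phi\in\F(\Omega)$ and all $(x,\hat x,u)$.
\item[(c)] The class $\F(\Omega)$ has a smooth certificate of some rate $\lambda'>\lambda$.
\end{itemize}
The solutions of \eqref{main} form a convex set. In (b) one can take $L=kP^{-1}C^T$ with a scalar $k>0$, and the error satisfies $\|e(t)\|\le\sqrt{\kappa(P)}\exp(-\lambda't)\|e(0)\|$.

\textbf{Proof:} By Lemma 1, the left side of \eqref{main} is a supremum of linear functions of $P$. This gives convexity.

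(a)$\Rightarrow$(b). Let $s$ be the maximum of $s_P$ on $\Sp$. It is attained, so \eqref{main} gives $h(s)<\infty$. Apply Lemma 2(ii) to the restriction of $P$ to $\N$, and replace $P$ by the resulting extension. Inequality \eqref{main} involves only the vectors $Pe$ with $e\in\N$, so it still holds. By Lemma 2(i), we now have $s_P(e)\le s$ for all $e\neq0$.

Let $F(e)$ denote the left side of \eqref{main}. It is finite and continuous on the unit sphere of $\R^n$, and negative on $\Sp$. On the compact part of the sphere where $F\ge0$, the quantity $\|Ce\|$ is therefore bounded away from zero. Thus $F(e)-k\|Ce\|^2<0$ on the whole sphere for large $k$. By compactness and homogeneity, there is $\lambda'>\lambda$ such that
\[
F(e)-k\|Ce\|^2\le-(\lambda'-\lambda)\,e^TPe\qquad\text{for all }e\ne0 .
\]
With $L=kP^{-1}C^T$, equations \eqref{vdot} and \eqref{support} give
\[
\tfrac12\dot V\le F(e)-k\|Ce\|^2-\lambda V\le-\lambda'V .
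\]
The error bound follows by integration.

(b)$\Rightarrow$(c). Take $q=0$ and $W=V$.

(c)$\Rightarrow$(a). The bounds on $W$ show that its gradient vanishes at the origin, and that
\[
P=\tfrac12\partial_x^2W(0,0)>0,\qquad H=\partial_\zeta^2W(0,0)>0 .
\]
Fix $u$ and a linear member $\Phi(x)=Mx$ of the class. In \eqref{cert}, put $x=0$ and $\zeta=\epsilon z$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives $z^THG_\Phi(0,0,u)\le0$ for every $z$. Hence $G_\Phi(0,0,u)=0$.

Now put $\zeta=0$ and $x=\epsilon e$ with $e\in\Sp$. Since $Cx=0$, the observer term in \eqref{cert} vanishes. Dividing by $2\epsilon^2$ and letting $\epsilon\downarrow0$, we obtain
\[
e^TP(A+M)e\le-\lambda'e^TPe .
\]
The matrix $P$ does not depend on $M$. Taking the supremum over $M$ by Lemma 1 proves \eqref{main}. $\blacksquare$

\medskip
The idea of obtaining necessary conditions by restricting a Lyapunov inequality to $\ker C$ is taken from \cite{Praly,SP}. If the increments are admissible only on a set $\mathcal D$, the error bound remains valid as long as $x$ and $\hat x$ stay in $\mathcal D$.

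\textbf{Remark 1.} For the region \eqref{disc}, the two-multiplier LMI of \cite{Zhang12} (see \cite[eq.~(5)]{Nugroho}), written with an arbitrary gain, asks for $P>0$, $L$ and $\epsilon_1,\epsilon_2\ge0$ such that
\begin{equation}
2e^TP\big((A-LC)e+w\big)+\epsilon_1q_1(e,w)+\epsilon_2q_2(e,w)<0\qquad\text{for all }(e,w)\ne0. \label{zhang}
\end{equation}
Restricting to admissible pairs with $e\in\Sp$ gives \eqref{main} with $\lambda=0$, because the supremum in \eqref{support} is attained.

Theorem 1 of \cite{AM} asks for $P>0$, $L$, $Q=Q^T$ and $\alpha>0$ such that
\begin{gather*}
(A-LC)^TP+P(A-LC)\le-Q,\qquad \gamma+2\alpha>0,\\
\xi\lambda_{\max}(P)-\lambda_{\min}(P)<\alpha\lambda_{\min}(Q),\qquad \kappa(P)(\alpha^2-1)<\alpha^2,
\end{gather*}
where $\xi=\beta+1+\rho(\gamma+2\alpha)$. These conditions imply \eqref{zhang} with $\epsilon_2=\lambda_{\max}(P)/\alpha$ and $\epsilon_1=(\gamma+2\alpha)\epsilon_2$. This follows from
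\begin{align*}
2\alpha\,e^TPw&\le\lambda_{\max}(P)\|e+\alpha w\|^2-\lambda_{\min}(P)\big(\|e\|^2+\alpha^2\|w\|^2\big),\\
\|e+\alpha w\|^2&=\xi\|e\|^2+(\alpha^2-1)\|w\|^2-(\gamma+2\alpha)q_1-q_2 .
\end{align*}
Theorem 1 above therefore contains both results. Example 2 shows that the inclusion is strict.

\subsection{LMI formulation and optimality among all estimators}

Fix $s\ge0$ with $h(s)<\infty$, and consider the following LMIs in $P$ and $k>0$:
\begin{equation}
I\le P\le\kappa_sI,\qquad PA+A^TP+2\big(h(s)+\lambda\big)P-2kC^TC<0. \label{lmi}
\end{equation}
Lemmas 1 and 2(i) give $e^TPw\le h(s)\,e^TPe$ for admissible pairs. Hence, if \eqref{lmi} holds, the gain $L=kP^{-1}C^T$ yields
\begin{equation}
\|e(t)\|\le\left(s+\sqrt{1+s^2}\right)\exp(-\lambda't)\,\|e(0)\| \label{bound}
\end{equation}
for some $\lambda'>\lambda$ and every $\Phi\in\F(\Omega)$. We compare this design with all possible estimators.

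\textbf{Definition 3.} An \emph{estimator} for \eqref{sys} is any map that assigns a signal $\hat x$ to each pair of signals $(u,y)$ on $[0,\infty)$. It may depend on $\Phi$, and it need not be causal, continuous or finite-dimensional. It has \emph{rate $\lambda$} if $\exp(\lambda t)\|x(t)-\hat x(t)\|\to0$ along every solution.

\medskip
For $v\in\Sp$, put $a_v=v^TAv$ and $b_v=\|v\wedge Av\|$. Define
\begin{equation}
d=\max_{v\in\Sp}b_v\le\|A\|,\qquad \sigma=\max_{v\in\Sp}\,[a_v+\psi(b_v)]\in[-\infty,\infty). \label{sigma}
\end{equation}
The second maximum exists by upper semicontinuity. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the quadratic form $v^TAv$ on $\N$. If $\dim\N\ge2$, put $\delta=\mu_1-\mu_2$.

\textbf{Theorem 2.} Assume one of the following.
\begin{itemize}
\item[(H1)] $\dim\N=1$.
\item[(H2)] $\dim\N\ge2$, and $\psi$ is finite and $\ell$-Lipschitz on $[-d,d]$, where $\ell=0$ or $2\ell d<\delta$.
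\end{itemize}
Then, for every $\lambda\in\R$, the following statements are equivalent.
\begin{itemize}
\item[(a)] For every $\Phi\in\F(\Omega)$, the system \eqref{sys} has an estimator of rate $\lambda$.
\item[(b)] $\lambda<-\sigma$.
\item[(c)] The LMIs \eqref{lmi} are feasible for some $s\ge0$ with $h(s)<\infty$.
\end{itemize}
In particular, every system in the class has an asymptotically convergent estimator if and only if $\sigma<0$. The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) need neither (H1) nor (H2).

\textbf{Proof:} The implication (c)$\Rightarrow$(a) follows from \eqref{bound}.

For (a)$\Rightarrow$(b), we may assume $\sigma>-\infty$. Let $v$ attain $\sigma$ in \eqref{sigma} and put
\[
w=\psi(b_v)v-(Av-a_vv).
\]
The pair $(v,w)$ is admissible. Lemma 1 gives a linear member $\Phi(x)=Mx$ of the class with $(A+M)v=\sigma v$. The solutions $0$ and $\exp(\sigma t)v$ both have zero output, so under the same input they receive the same estimate. A rate $\lambda$ therefore forces $\exp((\lambda+\sigma)t)\to0$.

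It remains to prove (b)$\Rightarrow$(c). Write
\[
r_P(v)=\frac{v^TPAv}{v^TPv},\qquad r(P)=\max_{v\in\Sp}r_P(v).
\]
It suffices to find $s\ge0$ and $P\in\Ps_s$ such that
\begin{equation}
h(s)+r(P)<-\lambda. \label{goal}
\end{equation}
Indeed, $PA+A^TP+2(h(s)+\lambda)P$ is then negative definite on $\N$. The compactness argument in Theorem 1, which here is Finsler's lemma, gives \eqref{lmi} for large $k$.

\emph{Step 1: a single direction.} Write $Av=a_vv+g$, where $g\perp v$ and $\|g\|=b_v$. Lemma 2(i) gives
\begin{equation}
|r_P(v)-a_v|\le sb_v\qquad\text{for all } P\in\Ps_s,\ v\in\Sp. \label{ray}
\end{equation}
For each fixed $v$, some $P\in\Ps_s$ attains $r_P(v)=a_v-sb_v$. If $b_v=0$, take $P=I$. Otherwise apply Lemma 2(ii) on $\R v$ with $Bv=v-sg/b_v$, and rescale $P$.

Under (H1), we have $\Sp=\{\pm v\}$. By \eqref{dual}, $\inf_{s\ge0}[h(s)+a_v-sb_v]=\sigma<-\lambda$, and \eqref{goal} follows.

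Under (H2) with $\ell=0$ or $d=0$, we have $\psi(b_v)=\psi(0)=h(0)$ for all $v\in\Sp$. Thus $\sigma=h(0)+\mu_1$, and \eqref{goal} holds with $s=0$ and $P=I$. From now on, assume (H2) with $d>0$ and $2\ell d<\delta$.

\emph{Step 2: one matrix for all directions.} Define
\[
\nu(s)=\max_{v\in\Sp}\,(a_v-sb_v).
\]
We claim that, for $s\ge0$ with $2sd<\delta$, we have $\min_{P\in\Ps_s}r(P)=\nu(s)$ and the maximizer in $\nu(s)$ is unique up to sign.

Let $P$ minimize $r$ on the compact set $\Ps_s$, and put $r_*=r(P)$. The quadratic form $f(e)=e^TP(A-r_*I)e$ is negative semidefinite on $\N$. Its zeros in $\N$ form a nonzero subspace $E$. Let $v_1\in\Sp$ be an eigenvector for $\mu_1$. If $\dim E\ge2$, then $E$ contains a unit vector $e\perp v_1$. Inequality \eqref{ray} then gives the contradiction
\[
r_*=r_P(e)\le\mu_2+sd<\mu_1-sd\le r_P(v_1)\le r_* .
\]
Hence $E=\R v$ for some $v\in\Sp$.

Suppose that $r_*>a_v-sb_v$. By Step 1, there is $\tilde P\in\Ps_s$ for which the form $\tilde f(e)=e^T\tilde P(A-r_*I)e$ is negative at $v$. Then $\tilde f$ is negative near $\pm v$, while $f$ is bounded above by a negative constant on the rest of $\Sp$. So $(1-\theta)f+\theta\tilde f<0$ on $\Sp$ for small $\theta>0$. This means that $r((1-\theta)P+\theta\tilde P)<r_*$, which is impossible because $\Ps_s$ is convex.

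Therefore $r_*\le a_v-sb_v\le\nu(s)$. Conversely, by \eqref{ray}, every maximizer $v'$ in $\nu(s)$ satisfies $\nu(s)\le r_P(v')\le r_*$. Thus $r_*=\nu(s)$ and $v'\in E$. This proves the claim.

\emph{Step 3: the choice of $s$.} Let $-s_0$ be the left derivative of $\psi$ at $d$, so that $0\le s_0\le\ell$. Concavity gives $\psi(b)\le\psi(d)-s_0(b-d)$ for all $b$. Hence $h(s_0)=\psi(d)+s_0d<\infty$, and
\[
h(s)\ge\psi(d)+sd=h(s_0)+d(s-s_0)\qquad\text{for } s\ge s_0 .
\]
The function $\nu$ is $d$-Lipschitz, and $h$ is continuous on $[0,s_0]$. Consequently $h+\nu$ attains its minimum over $[0,\infty)$ at some $s_*\in[0,s_0]$.

Since $2s_*d<\delta$, Step 2 applies at $s_*$. Let $P$ and $\pm v$ be the corresponding minimizer and maximizers. All maximizers have the same value $b_v$, so Danskin's theorem shows that $\nu$ is differentiable at $s_*$, with derivative $-b_v$. Take $s\ge0$ with $h(s)<\infty$ and put $s_\theta=s_*+\theta(s-s_*)$. As $\theta\downarrow0$, minimality and the convexity of $h$ give
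\[
0\le(h+\nu)(s_\theta)-(h+\nu)(s_*)\le\theta\,[h(s)-h(s_*)-b_v(s-s_*)]+o(\theta).
\]
Thus $s_*$ minimizes $h(s)-sb_v$ over $s\ge0$. By \eqref{dual}, $h(s_*)-s_*b_v=\psi(b_v)$. We conclude that
\[
h(s_*)+r(P)=h(s_*)+a_v-s_*b_v=a_v+\psi(b_v)\le\sigma<-\lambda,
\]
which is \eqref{goal}. $\blacksquare$

\medskip
\textbf{Remark 2.} The factor $2$ in (H2) cannot be replaced by any smaller number. For $\omega>2$, take
\[
A=\begin{bmatrix}1&-\omega&0\\ \omega&-1&0\\0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&1\end{bmatrix},
\]
and the wedge \eqref{wedge} with $\rho=0$ and $\ell=1/(\omega-2)$. For $v=(\cos\theta,\sin\theta,0)^T$ we have $a_v=\cos2\theta$ and $b_v=\omega-\sin2\theta$. Thus $\delta=2$, $d=\omega+1$ and $\sigma\le1-\ell(\omega-1)<0$. However, $\Phi=0$ belongs to the class and has undamped oscillations with zero output. So (b) holds at $\lambda=0$ while (a) fails, and $\ell d/\delta\to1/2$ as $\omega\to\infty$.

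\subsection{Special cases}

\textbf{Corollary 1.} The equivalences of Theorem 2 hold in each of the following cases, with the indicated value of $\sigma$.
\begin{itemize}
\item \textbf{Case 1.} The class is defined by \eqref{osl} alone, and $A$, $C$ are arbitrary. Then $\sigma=\rho+\mu_1$.
\item \textbf{Case 2.} The region is the wedge \eqref{wedge}, and $\dim\N=1$ or $2\ell d<\delta$. Then $\sigma=\rho+\max_{v\in\Sp}(a_v-\ell b_v)$.
\item \textbf{Case 3.} The class is defined by \eqref{osl} and \eqref{qib}, with $\dim\N\ge2$, $\delta>0$, $\gamma\le2\rho$ and
\begin{equation}
\beta+\frac{\gamma^2}{4}>d^2+\frac{4d^4}{\delta^2}. \label{stiff}
\end{equation}
Then
\[
\sigma=\max_{v\in\Sp}\left[v^TAv+\min\left\{\rho,\ \frac\gamma2+\sqrt{\beta+\frac{\gamma^2}4-\|v\wedge Av\|^2}\right\}\right].
\]
\end{itemize}

\textbf{Proof:} In Cases 1 and 2 we have $\psi(b)=\rho$ and $\psi(b)=\rho-\ell|b|$, respectively. In Case 3 we have $R>d$ and $\psi(b)=\min\{\rho,\ \gamma/2+\sqrt{R^2-b^2}\}$ on $[-d,d]$. There this function is Lipschitz with constant $\ell=d/\sqrt{R^2-d^2}$, and \eqref{stiff} gives $2\ell d<\delta$. $\blacksquare$

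\medskip
In Case 1 the design has $P=I$, whose sufficiency is noted in \cite[Section III]{AM}. The corollary shows that no method using only $(A,C,\rho)$ can do better.

\subsection{Design Procedure}

Without (H1) or (H2), we do not claim optimality among all estimators, but Theorem 1 still applies. For the class of \cite{AM}, its condition can be solved without relaxation. For symmetric $P$, define
\[
J(P)=\max\Big\{-\lambda_{\min}(P),\ \max_{v\in\Sp,\ (v,w)\text{ admissible}}v^TP\big((A+\lambda I)v+w\big)\Big\}.
\]
Let $J_*$ be the minimum of $J$ over the symmetric matrices with entries in $[-1,1]$. By Lemma 1, $J(P)<0$ exactly when $P>0$ and \eqref{main} holds. By homogeneity, Theorem 1(a) is equivalent to $J_*<0$.

\textbf{Corollary 2.} Let the region be \eqref{disc}, and let $A,C,\lambda,\rho,\beta,\gamma$ and $\epsilon\in(0,1)$ be rational. A rational symmetric $P$ with $J(P)\le J_*+\epsilon$ can be computed in time polynomial in the bit size of these data. If $J_*<-\epsilon$, this $P$ is positive definite and solves \eqref{main}.

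\textbf{Proof:} We use two published results. First, for a fixed number of quadratic equations with rational coefficients, real solvability can be decided in polynomial time \cite[Theorem 1.2 and Corollary 1.6]{GP}. Second, a convex function given by an approximate evaluation oracle can be weakly minimized, in oracle-polynomial time, over a centred convex body given by a weak membership oracle \cite[Theorem 4.3.13]{GLS}.

Let $P$ and $\theta$ be rational, and parametrize $v\in\N$ by a rational basis. The inner maximum in $J(P)$ is at least $\theta$ exactly when the four quadratic equations
\begin{gather*}
\|v\|^2=1,\qquad q_1(v,w)=z_1^2,\qquad q_2(v,w)=z_2^2,\\
v^TP\big((A+\lambda I)v+w\big)-\theta=z_3^2
\end{gather*}
have a real solution $(v,w,z_1,z_2,z_3)$. Since $\|w\|\le|\gamma|/2+R$, bisection evaluates this maximum to any prescribed number of bits in polynomial time. The eigenvalue $\lambda_{\min}(P)$ can also be evaluated in polynomial time.

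The function $J$ is convex, and it is Lipschitz in the spectral norm with constant $1+\|A\|+|\lambda|+|\gamma|/2+R$. Apply the second result on the cube of matrix entries. The Lipschitz bound converts weak minimization into the stated accuracy. $\blacksquare$

\medskip
The design can be summarized as follows.
\begin{itemize}
\item \textbf{Step 1:} Choose a region $\Omega$ with $\Phi\in\F(\Omega)$, and a rate $\lambda\ge0$.
\item \textbf{Step 2:} If (H1) or (H2) holds, solve \eqref{lmi} with a search over the scalar $s$. If no $s$ is feasible, some member of the class has no estimator of rate $\lambda$.
\item \textbf{Step 3:} If neither holds, solve the convex condition \eqref{main}, using Corollary 2 where it applies. If $\Omega$ is unbounded, replace $P$ by the extension of Lemma 2(ii). Choose $k$ as in the proof of Theorem 1.
\item \textbf{Step 4:} Set $L=kP^{-1}C^T$.
\end{itemize}

\section{Illustrative Examples}

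The first example separates Theorem 1 from the earlier conditions under their own assumptions.

\textbf{Example 2.} Let $\rho=\gamma=0$, $\beta=8$ and
\[
A=\begin{bmatrix}-1&3&0\\-3&1&0\\2&3&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&1\end{bmatrix}.
\]
Consider the two pairs
\[
e_1=(1,0,0)^T,\ w_1=(1,0,-2)^T;\qquad e_2=(0,1,0)^T,\ w_2=(0,-1,-3)^T .
\]
They satisfy $Ce_i=0$, $Ae_1+w_1=-3e_2$ and $Ae_2+w_2=3e_1$. Add the left sides of \eqref{zhang} at these pairs. The terms containing $P$ cancel, the values of $q_1$ sum to $0$, and the values of $q_2$ sum to $1$. The total is $\epsilon_2\ge0$. Hence \eqref{zhang} is infeasible, and so is the condition of \cite{AM}.

We now verify \eqref{main} with $\lambda=0$. Here $h(s)=\sqrt8\,s$. Take
\[
P=\begin{bmatrix}9/4&0&-2\\0&1/4&-3\\-2&-3&40\end{bmatrix}>0 .
\]
For $v=(\cos\theta,\sin\theta,0)^T$, put $X=\cos2\theta$, $Y=\sin2\theta$ and $Z=6Y-\frac52X$, so that $|Z|\le\frac{13}2$. Direct computation gives
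\[
v^TPAv=-\tfrac12(15+Z),\qquad \|v\wedge Pv\|^2=\tfrac{15}2+Z-X^2 .
\]
Thus \eqref{main} is equivalent to $(15+Z)^2>32(\frac{15}2+Z-X^2)$, that is, to $Z^2-2Z-15+32X^2>0$. Using $2Z\le Z^2/4+4$ and $X^2+Y^2=1$, we find
\[
Z^2-2Z-15+32X^2\ge\tfrac34Z^2+32X^2-19=\tfrac{283}{16}X^2-\tfrac{45}2XY+8Y^2 .
\]
The last form is positive definite, since $283/2>(45/4)^2$. Theorem 1 therefore provides one gain that makes \eqref{obs} globally exponentially convergent for the whole class.

\medskip
\textbf{Example 3.} The benchmark system of \cite{AM} is
\[
\dot x=\begin{bmatrix}1&-1\\1&1\end{bmatrix}x-\|x\|^2x,\qquad y=\begin{bmatrix}0&1\end{bmatrix}x .
\]
Its limit cycle is the unit circle. The constants $\beta,\gamma$ used for it in \cite{AM,Zhang12} were shown to be invalid in \cite{Nugroho}. In fact, no other choice can repair those designs.

To see this, suppose that \eqref{osl} and \eqref{qib} hold on the unit disc. Short radial increments near $x=0$ and near $\|x\|^2=2/3$ show that the region \eqref{disc} contains $(0,0)$ and $(-2,0)$. Hence $\rho\ge0$, and the region contains the disc having these two points as the ends of a diameter. In particular it contains $(-1,1)$, so the function $x\mapsto-Ax$ belongs to the same class. For this member the system is $\dot x=0$, $y=x_2$, and $x_1$ cannot be estimated. Therefore no theorem using only $(A,C,\rho,\beta,\gamma)$ can establish convergence on the unit disc. In particular, \eqref{zhang} is infeasible even for the revised constants tested numerically in \cite{Nugroho}.

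A wedge solves the problem globally. The increments of $\Phi(x)=-\|x\|^2x$ have the form $w=-He$, where $H$ is the average of $\|x\|^2I+2xx^T$ over the segment joining the two points. We have $\kappa(H)\le3=\kappa_{1/\sqrt3}$. Lemma 2(i) then gives
\[
\ip{e}{w}+\sqrt3\,\|e\wedge w\|\le0 .
\]
Thus $\Phi$ belongs to the class \eqref{wedge} with $\rho=0$ and $\ell=\sqrt3$. Here $\dim\N=1$ and $a_v=b_v=1$, so $\sigma=1-\sqrt3<0$. Take
\[
P=\begin{bmatrix}1&-\sqrt3\\-\sqrt3&7\end{bmatrix},\qquad L=\begin{bmatrix}6\\2\sqrt3\end{bmatrix}.
\]
The eigenvalues of $P$ are $4\pm2\sqrt3$, so $\kappa(P)=(2+\sqrt3)^2=\kappa_{\sqrt3}$. Since $h(\sqrt3)=0$, we get $e^TPw\le0$. Moreover,
\[
P\big(A-LC+(\sqrt3-1)I\big)=\begin{bmatrix}0&-4\\4&0\end{bmatrix}
\]
is skew-symmetric. By \eqref{vdot}, for all initial states of the system and the observer,
\[
\|e(t)\|\le(2+\sqrt3)\exp\big(-(\sqrt3-1)t\big)\,\|e(0)\| .
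\]
By Theorem 2, no larger exponent can be guaranteed on this wedge class by any estimator.

\section{Conclusions}

Describing a one-sided Lipschitz nonlinearity by a convex region allows the weighted term in the Lyapunov derivative to be evaluated exactly, without quadratic inner-boundedness. The resulting convex condition characterizes the classes that have a smooth certificate. For quadratically inner-bounded classes it strictly extends the conditions of \cite{AM,Zhang12} and can be solved to prescribed accuracy in polynomial time. With one unmeasured state, or under the gap condition (H2), the only obstruction to estimation is a real unobservable mode of a linear member of the class. In those cases a constant-gain observer obtained from an LMI achieves every rate that any estimator can guarantee on the class.

\end{document}
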